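# A FASTER APPROXIMATION SCHEME AND LOWER BOUNDS FOR THE INTEGRATED PATH AND BIN PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated path and bin packing problem asks for a path of bounded length between two given vertices of a directed graph $(V,A)$ whose arcs fit into as few unit bins as possible. Li and Sun obtained $(1+\epsilon)\mathrm{OPT}+O(1)$ bins in time $|A|^{O(1/\epsilon^2)}$ and asked for an asymptotic fully polynomial time approximation scheme (AFPTAS). We obtain $\lceil(1+\epsilon)\mathrm{OPT}\rceil$ bins in time $2^{O(\epsilon^{-1}\log^6(1/\epsilon))}|A|^{O(1/\epsilon)}$. We also show that there is no AFPTAS with an additive term polynomial in $1/\epsilon$ unless $\mathrm P=\mathrm{NP}$, and that the exponent of $|A|$ must depend on $\epsilon$ unless $\mathrm{FPT}=\mathrm W[1]$. Under the Satisfiability Hypothesis, our guarantee cannot be achieved in time $|A|^{O((1/\epsilon)^{1-\gamma})}$ for any $\gamma>0$.

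**Mathematics Subject Classification.** 68W25, 68W40, 68Q17.

**Keywords.** Bin packing, shortest path, asymptotic approximation scheme, grouping, hardness of approximation.

## 1. INTRODUCTION

When a network is built or repaired, the choice of components and the allocation of the resulting work affect each other. A cheap set of components may be hard to divide among the available crews or vehicles. Nurre and Sharkey [11] modelled this interaction by integrated network design and scheduling problems on identical machines. Saito and Shioura [13] gave approximation schemes for several of these problems when the number of machines is fixed.

Our terminology is as follows, where OPT is the optimal value. An asymptotic polynomial time approximation scheme (APTAS) takes an instance and a number $\epsilon>0$. It returns a solution of value at most $(1+\epsilon)\mathrm{OPT}+g(1/\epsilon)$, and it runs in polynomial time for each fixed $\epsilon$. The function $g$, which we assume to be computable, is its *additive term*. The scheme is *efficient* if its running time is a computable function of $1/\epsilon$ times a fixed polynomial in the input size. It is an AFPTAS if its running time is polynomial in the input size and $1/\epsilon$.

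Wang and Cui [15] combined machine scheduling with vertex cover, and Guan *et al.* [5] gave a polynomial time approximation scheme for its combination with the choice of a path. With bins in place of machines, Epstein *et al.* [3] obtained a $(2+\epsilon)$-approximation for the vertex cover version. Li and Sun [9] introduced the path version, called the integrated path and bin packing (IPBP) problem. They gave an absolute $\frac32$-approximation algorithm, which is best possible unless $\mathrm P=\mathrm{NP}$. Their main result is an APTAS that uses $(1+\epsilon)\mathrm{OPT}+O(1)$ bins and runs in time $|A|^{O(1/\epsilon^2)}$, where $A$ is the arc set. We know of no later improvement. Since classical bin packing has an AFPTAS [7], they asked for one for the IPBP problem.

In this paper, we give a deterministic scheme that uses at most
$$\lceil(1+\epsilon)\mathrm{OPT}\rceil\ \text{ bins and runs in time }\ 2^{O(\epsilon^{-1}\log^6(1/\epsilon))}\,|A|^{O(1/\epsilon)}$$
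(Theorem 4.4). The exponent of $|A|$ thus drops from quadratic to linear in $1/\epsilon$, and the additive loss is less than one bin. We also answer the question of [9] in the negative (Theorem 5.2). There is no AFPTAS with a polynomial additive term unless $\mathrm P=\mathrm{NP}$, and there is no efficient APTAS unless $\mathrm{FPT}=\mathrm W[1]$. Under the Satisfiability Hypothesis of Stearns and Hunt [14], no APTAS with a polynomial additive term runs in time $|A|^{O((1/\epsilon)^{1-\gamma})}$ for a constant $\gamma>0$.

As in [9], we guess the values to which the arc lengths of an optimal path are rounded. Each value that depends on the unknown path costs a factor $|A|$. Linear grouping [4] needs $O(1/\epsilon^2)$ such values, and geometric grouping [7] needs $O(\epsilon^{-1}\log(1/\epsilon))$. Our main structural result is that $O(1/\epsilon)$ of them suffice, because the others can be taken from a grid that depends only on $\epsilon$. It rests on an exchange of space between items in the same bin, which to our knowledge is new.

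Section 2 fixes notation and recalls two facts about grouping. Section 3 proves the rounding theorem, and Section 4 derives the scheme. Section 5 contains the lower bounds, and Section 6 lists the remaining questions.

## 2. PRELIMINARIES

An instance $D=(V,A;u,v;l;L)$ consists of a directed graph, two distinct vertices $u$ and $v$, rational lengths $l:A\to(0,1]$, and a bound $L$. We write $l(X)=\sum_{a\in X}l(a)$ and $[n]=\{1,\dots,n\}$. A solution is a $u$-$v$ path $P$ with $l(P)\le L$, together with a partition of its arcs into bins of total length at most $1$ each. The number of bins is to be minimized.

We assume that a solution exists, that $|A|\ge2$, and that no vertex is isolated. The graph need not be acyclic. If $P^*$ is the path of an optimal solution, then
$$l(P^*)\le\min\{L,\mathrm{OPT}\}.\tag{1}$$
Logarithms are to base 2. Running times omit a fixed polynomial factor in the encoding length of the numbers.

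A *list* is a finite set of items $x$ with positive sizes $l(x)$. For a list $X$ and a real number $z$, let $\nu_X(z)$ be the number of items of size greater than $z$. The next two lemmas express the linear grouping argument of [4] in the form that we need.

**Lemma 2.1.** *Let $X,Y$ be lists and let $e\ge0$ be an integer with $\nu_X(z)\le\nu_Y(z)+e$ for all $z$. After at most $e$ items are deleted from $X$, the others can be assigned to distinct items of $Y$ of at least the same size.*

*Proof.* Let $x_1\ge x_2\ge\cdots$ and $y_1\ge y_2\ge\cdots$ be the sizes. If $e<i\le|X|$, then $\nu_Y(z)\ge i-e$ for every $z<x_i$. Hence $y_{i-e}$ exists and is at least $x_i$. □

Let $T$ be a finite set of numbers whose maximum is at least every size in $X$. Put $\lceil s\rceil_T=\min\{t\in T: t\ge s\}$, and let $X^T$ be the list in which each $x\in X$ has size $\lceil l(x)\rceil_T$. Then
$$\nu_{X^T}(z)=\nu_X(z)+|H_T(z)|,\quad\text{where } H_T(z)=\{x\in X: l(x)\le z<\lceil l(x)\rceil_T\}.\tag{2}$$
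For a list $Y$ and an integer $g\ge1$, let $Q(Y,g)$ be the set of sizes of its $g$-th, $2g$-th, $3g$-th, … smallest items. Thus $|Q(Y,g)|\le|Y|/g$.

**Lemma 2.2.** *If $Y\subseteq X$ and $Q(Y,g)\subseteq T$, then $|H_T(z)\cap Y|\le g-1$ for every $z$.*

*Proof.* Suppose that $H_T(z)\neq\emptyset$, and let $s$ be its smallest size. The interval $[s,z]$ contains all sizes in $H_T(z)$ and no point of $T$. The items of $Y$ with sizes in $[s,z]$ are consecutive in sorted order. Any $g$ consecutive items include one whose size is in $Q(Y,g)$. □

## 3. A ROUNDING THEOREM

In this section, we round a list to a set of sizes of which only $O(1/\epsilon)$ lie outside a fixed grid. We first treat items whose sizes are within a factor 2 of each other. We then apply the result to the dyadic size classes of [7], with different parameters in each class.

Linear grouping of $n$ items with a loss of $\Delta$ items uses about $n/\Delta$ item sizes. The following lemma saves a factor of order $r$ when the bins contain many items on average. The idea is that grid points suffice except where many items have almost equal sizes. There, shrinking the space reserved for one item pays for rounding up many other items in its bin.

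**Lemma 3.1.** *Let $r\ge2$, $\Delta\ge r$ and $\lambda\ge1$ be integers, let $s>0$, and put*
$$G(s,r,\lambda)=\{s(1+i\,r^{-2r\lambda}): i\in[r^{2r\lambda}]\}.$$
*Let $J$ be a list of $n\le2^\lambda\Delta$ items with sizes in $(s,2s]$, partitioned into possibly empty sets $B_1,\dots,B_k$. Then there is a set $S\subseteq(s,2s]$ with $2s\in S$ such that:*

(a) *$|S|\le n/\Delta+1$;*

(b) *$S\setminus G(s,r,\lambda)$ consists of at most $8n/(r\Delta)+r^3k/\Delta$ sizes of items of $J$;*

(c) *after at most $4\Delta$ items are deleted, $J^S$ can be partitioned into $k$ sets, the $i$-th of which has total size at most $l(B_i)$.*

*Proof.* Write $G=G(s,r,\lambda)$ and $p=r^2$.

**Step 1. Choosing a scale.** For $h=0,\dots,r\lambda$, divide $(s,2s]$ into $p^h$ intervals of equal length, open on the left and closed on the right. These are the *cells* of level $h$. The partitions are nested, and all right endpoints lie in $G$.

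Let $m_h(x)$ be the number of items in the level-$h$ cell containing $l(x)$. It is non-increasing in $h$. For $h<r\lambda$, call $x$ *bad at level $h$* if
$$m_h(x)>\Delta\quad\text{and}\quad m_{h+1}(x)\le m_h(x)/2.$$
If $x$ is bad at $t\ge1$ levels, then at the last of them $\Delta<m_h(x)\le n2^{1-t}$, so $t\le\lambda$. By averaging, there is a level $h<r\lambda$ at which at most $n/r$ items are bad. Fix this level, and call these items *bad*.

Call the cells of level $h$ *coarse* and those of level $h+1$ *fine*. Their lengths are $w=sp^{-h}\le s$ and $w/p$, respectively. The items of a fine cell form a *cluster* if they are more than half of the items of its coarse cell. Each coarse cell contains at most one cluster. An item in no cluster is either bad or lies in a coarse cell with at most $\Delta$ items.

**Step 2. Marking items.** In each cluster $C$, call the
$$\min\{|C|,\ \lceil|C|/r\rceil+(r+1)\Delta\}$$
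smallest items *low*, with ties broken arbitrarily. We will mark some low items as *raised* or *lowered*. Initially no item is marked. A cluster is *open* while it has fewer than $r\Delta$ raised items and fewer than $\Delta$ lowered items. Repeat the following operation as long as possible.

> Choose $p+1$ unmarked low items that lie in the same set $B_i$ and all belong to open clusters. Mark as lowered one of them whose cluster has the fewest items. Mark the other $p$ as raised.

At the end, each cluster has at most $\Delta$ lowered items and fewer than $r\Delta+p\le2r\Delta$ raised items. Call a cluster *exhausted* if it then has $\Delta$ lowered items, and *saturated* if it is neither open nor exhausted. A saturated cluster has at least $r\Delta$ raised items.

**Step 3. Counting exceptional items.** Let $Z$ be the union of the following five sets, all taken at the end of the marking.

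1. *The bad items.* There are at most $n/r$ of them.

2. *The lowered items.* There are at most $n/(p+1)\le n/r$ of them.

3. *All items of exhausted clusters.* Let $C(x)$ be the cluster of $x$. The rule for choosing the lowered item gives
$$\Delta\sum_{C\text{ exhausted}}|C|\le\sum_{y\text{ lowered}}|C(y)|\le\frac1p\sum_{x\text{ raised}}|C(x)|\le\frac{2r\Delta}{p}\,n.$$
So there are at most $2n/r$ such items.

4. *The unmarked items of open clusters.* An open cluster $C$ has fewer than $(r+1)\Delta$ marked items. Hence either all its items are low, or it has at least $|C|/r$ unmarked low items. In both cases, it has at most $r$ times as many unmarked items as unmarked low items. Since the marking has stopped, each $B_i$ contains at most $p$ unmarked low items of open clusters. So this set has at most $rpk=r^3k$ items.

5. *The unmarked low items of saturated clusters.* A saturated cluster $C$ has at least $r\Delta$ marked low items, and in particular $|C|\ge r\Delta$. It therefore contributes at most $\lceil|C|/r\rceil+\Delta\le3|C|/r$ items. The total is at most $3n/r$.

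Thus $|Z|\le7n/r+r^3k$. Define
$$T=G\cup Q(Z,\Delta)\cup Q(J,r\Delta),\qquad S=Q(J^T,\Delta)\cup\{2s\}.$$
Then $S\subseteq T$, and (a) and (b) hold.

**Step 4. Repacking.** Define a list $J'$ of *slots*, one for each item $x$, with sizes
$$l'(x)=\begin{cases}\text{the right endpoint of the fine cell of }x,&\text{if $x$ is raised},\\ l(x)-w,&\text{if $x$ is lowered},\\ l(x),&\text{otherwise.}\end{cases}$$
These sizes are positive. Each marking operation increases $p$ sizes in one set $B_i$ by at most $w/p$ each, and decreases one size in that set by $w$. Therefore
$$l'(B_i)\le l(B_i)\quad\text{for all } i\in[k].\tag{3}$$

Fix a real number $z$. Let $H=H_T(z)$, taken in the list $J$, and let
$$R=\{x\text{ raised}: l(x)\le z<l'(x)\},\qquad \Lambda=\{y\text{ lowered}: l'(y)\le z<l(y)\}.$$
Then $\nu_{J'}(z)=\nu_J(z)+|R|-|\Lambda|$. The original sizes of the items of $\Lambda$ lie in $(z,z+w]$. This interval meets at most two coarse cells, and hence at most two clusters. So $|\Lambda|\le2\Delta$.

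We claim that $|H|\le|R|+\Delta$. Assume that $H\ne\emptyset$. Since $G\subseteq T$, all items of $H$ lie in one fine cell, whose right endpoint exceeds $z$. In particular, every raised item of $H$ belongs to $R$. If the corresponding coarse cell has at most $\Delta$ items, the claim is immediate. Otherwise there are two cases.

*Case 1. Every item of $H$ is raised or belongs to $Z$.* Lemma 2.2 gives $|H\cap Z|<\Delta$, and the claim follows.

*Case 2. Some $x\in H$ is not raised and does not belong to $Z$.* Then $x$ is unmarked and not bad, so it lies in a cluster $C$. By the definition of $Z$, the cluster $C$ is saturated and $x$ is not low. Every raised item of $C$ is low, so its size is at most $l(x)\le z$. Its slot size is the right endpoint of the fine cell, which exceeds $z$. Hence $|R|\ge r\Delta$. On the other hand, $Q(J,r\Delta)\subseteq T$, so $|H|<r\Delta$ by Lemma 2.2. This proves the claim.

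By (2), we obtain
$$\nu_{J^T}(z)=\nu_{J'}(z)+|H|-|R|+|\Lambda|\le\nu_{J'}(z)+3\Delta.$$
Since $S\subseteq T$, we have $J^S=(J^T)^S$. Applying (2) and Lemma 2.2 to the list $J^T$ gives $\nu_{J^S}(z)\le\nu_{J'}(z)+4\Delta$ for every $z$. By Lemma 2.1, all but at most $4\Delta$ items of $J^S$ fit into distinct slots. Together with (3), this proves (c). □

From now on, let $\epsilon\in(0,\frac12]$ with $1/\epsilon$ an integer. This loses nothing, since $\epsilon$ may be replaced by $1/\lceil1/\epsilon\rceil$. Put
$$q=\lceil\log(1/\epsilon)\rceil+1,\qquad\sigma=2^{-q},\qquad c=2^{20},$$
so that $\epsilon/4<\sigma\le\epsilon/2$. Define the grid
$$\Gamma=\{1\}\cup\bigcup_{17\le j<q}G(2^{-j-1},j^2,2q).$$
It is a subset of $(\sigma,1]$ and depends only on $\epsilon$. The $j$-th set in the union has $j^{8qj^2}$ points, so
$$\log|\Gamma|=O(q^3\log q).\tag{4}$$

**Theorem 3.2.** *Let $X$ be a list with sizes in $(\sigma,1]$ that fits into $k\ge1$ unit bins, and let $b=\lceil\epsilon k\rceil$. There is a set $S$ with $1\in S$, consisting of at most $cq^2/\epsilon$ points of $\Gamma$ and at most $c/\epsilon$ sizes of items of $X$, such that $X^S$ fits into $k+\lfloor b/3\rfloor+\lceil b/3\rceil$ unit bins.*

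*Proof.* Fix a packing of $X$ into $k$ bins. Note that $l(X)\le k\le b/\epsilon$. Let $X_0$ consist of the items larger than $2^{-17}$. For $17\le j<q$, let $X_j$ consist of the items with sizes in $(2^{-j-1},2^{-j}]$. These classes partition $X$.

Put $S_0=Q(X_0,\lfloor b/3\rfloor+1)\cup\{1\}$. Since $|X_0|\le2^{17}k$, the set $S_0$ has at most $3\cdot2^{17}/\epsilon$ points other than $1$. By (2) and Lemmas 2.1 and 2.2, all but at most $\lfloor b/3\rfloor$ items of $X_0^{S_0}$ fit into the places of the items of $X_0$. Give each remaining item its own bin.

For $17\le j<q$, put
$$n_j=|X_j|,\qquad r_j=j^2,\qquad\Delta_j=b\lfloor2^j/j^2\rfloor.$$
Since $2^j\ge j^4$, we have $\Delta_j\ge r_j$ and $b2^{j-1}/j^2\le\Delta_j\le b2^j/j^2$. Also $n_j\le2^{j+1}l(X_j)$, so
$$\frac{n_j}{\Delta_j}\le\frac{4j^2\,l(X_j)}{b}\le\frac{4q^2}{\epsilon}\le2q^22^q\le2^{2q}.\tag{5}$$
The last inequality holds because $q\ge18$ whenever such a $j$ exists.

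We may therefore apply Lemma 3.1 to $X_j$, partitioned according to the fixed packing, with $s=2^{-j-1}$, $r=r_j$, $\Delta=\Delta_j$ and $\lambda=2q$. Let $S_j$ be the resulting set. By (a), (b) and the first inequality of (5),
$$\sum_{17\le j<q}|S_j|\le\frac{4q^2}{\epsilon}+q$$
and
$$\sum_{17\le j<q}|S_j\setminus\Gamma|\le\sum_{17\le j<q}\left(\frac{32\,l(X_j)}{b}+\frac{2k}{b}\cdot\frac{j^8}{2^j}\right)\le\frac1\epsilon\left(32+2\sum_{j\ge17}\frac{j^8}{2^j}\right).$$
The last series has first term below $54000$ and ratios of consecutive terms below $0.8$, so its sum is below $270000$. Since $3\cdot2^{17}+32+540000<c$, the set $S=S_0\cup\bigcup_jS_j$ satisfies both cardinality bounds.

By (c), all but at most $4\Delta_j$ items of $X_j^{S_j}$ fit into the space occupied by $X_j$ in the original bins. Over all $j\ge17$, the deleted items have total rounded size at most
$$\sum_{17\le j<q}4\Delta_j2^{-j}\le4b\sum_{j\ge17}\frac1{j^2}\le\frac b4.$$
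Each of them has size at most $1/4$. When First Fit packs them into new bins, every bin except the last has load above $3/4$. Hence it uses at most $\lceil b/3\rceil$ bins.

Finally, rounding an item to $S$ gives a size no larger than rounding it to the set chosen for its class. So the packing we have constructed is also feasible for $X^S$. □

## 4. A FASTER APTAS

In this section, we turn Theorem 3.2 into an algorithm. We enumerate the possible sets $S$, compute a small family of candidate paths for each of them, and pack every candidate. The packing step, an exact solution of the rounded instance followed by greedy insertion, is the standard one of [4]. See also [6] for its use in obtaining a single extra bin.

Call an arc *long* if its length exceeds $\sigma$, and *short* otherwise. Call a set $S$ *admissible* if it contains $1$ and consists of at most $cq^2/\epsilon$ points of $\Gamma$ and at most $c/\epsilon$ lengths of long arcs. For an admissible set $S=\{s_1,\dots,s_d\}$, define
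$$\mathcal L_t=\{a\in A: a\text{ is long and }\lceil l(a)\rceil_S=s_t\},\qquad t\in[d].$$
For a walk $W$, let $n_t(W)$ be the number of its arcs in $\mathcal L_t$, counted with multiplicity.

Recording these $d$ counts exactly would take time $|A|^{O(d)}$, which would cancel the gain from Section 3. Instead, we round the counts geometrically, as for approximate Pareto sets [12], and we build walks by repeated squaring, as in [16]. The use of logarithmic depth to keep rounded tables small also appears in [8].

**Lemma 4.1.** *Given $\mathcal L_1,\dots,\mathcal L_d$ and a rational $\delta\in(0,1]$, one can compute in time $(2d/\delta)^{O(d)}|A|^{O(1)}$ a family $\mathcal F$ of $u$-$v$ paths with the following property. For every $u$-$v$ path $P$, some $P'\in\mathcal F$ satisfies*
$$l(P')\le l(P)\quad\text{and}\quad n_t(P')\le(1+\delta)\,n_t(P)\ \text{ for all } t\in[d].$$

*Proof.* Let $\eta=\lceil\log|A|\rceil$ and $\beta=1+\delta/(2\eta)$. Then $\beta^\eta\le e^{\delta/2}\le1+\delta$. The *signature* of a walk $W$ is the vector whose $t$-th entry is $-1$ if $n_t(W)=0$, and $\lfloor\log_\beta n_t(W)\rfloor$ otherwise. If $W$ and $W'$ have the same signature, then $n_t(W')\le\beta\,n_t(W)$ for all $t$.

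For $x,y\in V$, let $\mathcal F_0(x,y)$ be the set of $x$-$y$ walks with at most one arc. For $h\in[\eta]$, form all concatenations of a walk in $\mathcal F_{h-1}(x,x')$ with a walk in $\mathcal F_{h-1}(x',y)$, over all $x'\in V$. Let $\mathcal F_h(x,y)$ contain one shortest such concatenation for each signature that occurs.

We claim that for every $x$-$y$ walk $W$ with at most $2^h$ arcs, some $W'\in\mathcal F_h(x,y)$ has $l(W')\le l(W)$ and $n_t(W')\le\beta^hn_t(W)$ for all $t$. This is clear for $h=0$. For $h\ge1$, split $W$ into two walks with at most $2^{h-1}$ arcs each, replace both by induction, and concatenate the replacements. The stored walk with the same signature is no longer, and its counts are larger by a factor of at most $\beta$. This proves the claim.

Obtain $\mathcal F$ by deleting cycles from the walks in $\mathcal F_\eta(u,v)$. This increases neither lengths nor counts, so $\mathcal F$ has the required property.

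Every stored walk has at most $2^\eta\le2|A|$ arcs, so the number of signatures is $\Sigma=(O(\eta^2/\delta))^d$. We form at most $\eta|V|^3(\Sigma+|A|+1)^2$ concatenations. The time bound follows from
$$\eta^{4d}\le(4d)!\,e^{\eta}\le(4d)^{4d}(2|A|)^2.$$ □

To pack the rounded arcs, we use the following result of Eisenbrand and Weismantel.

**Theorem 4.2** ([2], Theorem 4 of the arXiv version). *An integer program $\max\{\mathbf c^{\mathsf T}\mathbf x: M\mathbf x=\mathbf b,\ \mathbf x\in\mathbb Z_{\ge0}^n\}$ with integral data, $m$ rows, and entries of $M$ bounded by $\Delta$ in absolute value can be solved in time $n\cdot O(m\Delta)^{2m}\cdot\|\mathbf b\|_1^2$.*

A *configuration* is a nonzero vector $\mathbf y\in\mathbb Z_{\ge0}^d$ with $\sum_ty_ts_t\le1$. Its entries are at most $1/\sigma$, so there are at most $(1/\sigma+1)^d$ configurations. An optimal packing of the rounded long arcs of a path $P$ corresponds to writing $(n_1(P),\dots,n_d(P))$ as a sum of as few configurations as possible. By Theorem 4.2, it can be found in time $(d/\epsilon)^{O(d)}|A|^{O(1)}$.

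The complete algorithm is given below.

---

**Algorithm 1.**

**Input:** An instance $D=(V,A;u,v;l;L)$ and an accuracy $\epsilon$.

**Output:** A $u$-$v$ path of length at most $L$ and a packing of its arcs.

**Step 1.** Construct $\Gamma$ and enumerate all admissible sets $S$.

**Step 2.** For each $S$, compute the family $\mathcal F$ of Lemma 4.1 with $\delta=\epsilon^2/12$. Remove the paths longer than $L$.

**Step 3.** For each remaining path, round its long arcs up to $S$ and pack them optimally. Restore their original lengths, and add the short arcs of the path by First Fit.

**Step 4.** Return a solution with the fewest bins among those found.

---

**Lemma 4.3.** *Algorithm 1 returns a feasible solution with at most $\lceil(1+\epsilon)\mathrm{OPT}\rceil$ bins.*

*Proof.* Every solution built in Step 3 is feasible. Let $k=\mathrm{OPT}$ and $b=\lceil\epsilon k\rceil$, so that $k+b=\lceil(1+\epsilon)k\rceil$. Let $X$ be the list of long arcs of $P^*$. Theorem 3.2 gives an admissible set $S$ such that $X^S$ fits into $k+\lfloor b/3\rfloor+\lceil b/3\rceil$ bins.

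For this $S$, let $P'\in\mathcal F$ be the path that Lemma 4.1 provides for $P^*$. By (1), we have $l(P')\le\min\{L,k\}$, so $P'$ is not removed in Step 2. Moreover,
$$\sum_{t=1}^d\max\{0,\ n_t(P')-n_t(P^*)\}\le\delta|X|\le\frac{\delta k}{\sigma}\le\frac{\epsilon k}{3}\le\frac b3.$$
The left side is an integer. Thus all but at most $\lfloor b/3\rfloor$ rounded long arcs of $P'$ can take the places of items of $X^S$ of equal size. Give each of the others its own bin. This shows that the optimal packing of the rounded long arcs in Step 3 uses at most
$$k+2\lfloor b/3\rfloor+\lceil b/3\rceil\le k+b$$
bins.

If the short arcs open no new bin, we are done. Otherwise, let $k'$ be the final number of bins. Every bin except the last has load above $1-\sigma$, so $(k'-1)(1-\sigma)<l(P')\le k$. Since $\sigma\le\epsilon/2$, we have $1/(1-\sigma)\le1+\epsilon$. Hence $k'-1<(1+\epsilon)k$, which gives $k'\le\lceil(1+\epsilon)k\rceil$. □

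**Theorem 4.4.** *For every $\epsilon\in(0,\frac12]$, a solution of the IPBP problem with at most $\lceil(1+\epsilon)\mathrm{OPT}\rceil$ bins can be computed deterministically in time*
$$2^{O(\epsilon^{-1}\log^6(1/\epsilon))}\,|A|^{O(1/\epsilon)}.$$

*Proof.* We use Algorithm 1, whose guarantee is Lemma 4.3. By (4), the number of admissible sets is at most
$$(|\Gamma|+1)^{cq^2/\epsilon}\,(|A|+1)^{c/\epsilon}=2^{O(\epsilon^{-1}q^5\log q)}\,|A|^{O(1/\epsilon)}.$$
Each has $d=O(q^2/\epsilon)$ points. For each of them, Steps 2 and 3 take time
$$(d/\epsilon)^{O(d)}|A|^{O(1)}=2^{O(q^3/\epsilon)}|A|^{O(1)}.$$
Since $q=O(\log(1/\epsilon))$, the bound follows. □

## 5. LOWER BOUNDS

In this section, we reduce binary constraint satisfaction with $K$ constraints to the IPBP problem with a relative gap of $1/(4K)$. All our lower bounds follow from this one reduction. It forces equalities by means of inequalities, a familiar device in parameterized reductions (see, *e.g.*, [1], Chapter 14).

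An instance of the *binary constraint satisfaction problem* (CSP) has variables with domain $[N]$ and $K$ constraints. Constraint $t$ specifies an ordered pair of variables and a set $R_t\subseteq[N]^2$ of allowed pairs of values. We may assume that every $R_t$ is nonempty.

Number the two variable occurrences in constraint $t$ by $2t-1$ and $2t$. Let $\pi$ be a permutation of $[2K]$ in which the occurrences of each variable form one cycle. For $o\in[2K]$ and $y\in[N]$, put
$$\theta(o,y)=\frac{(o-1)N+y}{16KN}\in\left(0,\tfrac18\right].$$
This number increases strictly with $(o,y)$ in lexicographic order.

Given an integer $M\ge1$, we construct an instance $D_M$. Start with vertices $u=v_0,v_1,\dots,v_K=v$. For each $t\in[K]$ and each $(y,y')\in R_t$, add a path from $v_{t-1}$ to $v_t$ with new internal vertices. It has $4M$ arcs, namely $M$ arcs of each of the lengths
$$\tfrac12+\theta(2t-1,y),\quad\tfrac12-\theta(\pi(2t-1),y),\quad\tfrac12+\theta(2t,y'),\quad\tfrac12-\theta(\pi(2t),y').$$
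Set $L=4KM$. The graph is acyclic and series-parallel, and it has at most $4KMN^2$ arcs. All lengths lie in $[\frac38,\frac58]$, and every $u$-$v$ path satisfies the length bound.

**Lemma 5.1.** *If the CSP instance is satisfiable, then $\mathrm{OPT}(D_M)\le2KM$. Otherwise, $\mathrm{OPT}(D_M)\ge2KM+M/2$.*

*Proof.* The $u$-$v$ paths correspond to the sequences $(y_1,\dots,y_{2K})$ with $(y_{2t-1},y_{2t})\in R_t$ for all $t$. For every $o\in[2K]$, such a path has $M$ arcs of length $\frac12+\theta(o,y_o)$ and $M$ arcs of length $\frac12-\theta(o,y_{\pi^{-1}(o)})$.

A satisfying assignment gives a sequence that is constant on each cycle of $\pi$. The arcs of its path form $2KM$ pairs, each of total length exactly $1$.

Now suppose that there is no satisfying assignment, and consider any path. Its sequence is not constant on some cycle of $\pi$, so $y_o>y_{\pi^{-1}(o)}$ for some $o$. Let $\theta^*=\theta(o,y_o)$. The path has $(2K-o+1)M$ arcs of length at least $\frac12+\theta^*$, but only $(2K-o)M$ arcs of length at most $\frac12-\theta^*$. An arc of the first kind can share a bin only with an arc of the second kind, and no bin holds three arcs. So at least $M$ bins hold a single arc. A packing with $k$ bins therefore satisfies $4KM\le2k-M$. □

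The Satisfiability Hypothesis (SH) of [14] is equivalent to the following statement ([10], Lemma 2.1): for every $\gamma>0$, 3-SAT with $n$ variables and $m$ clauses cannot be solved in time $2^{O((n+m)^{1-\gamma})}$. We do not use the stronger Exponential Time Hypothesis, whose refutation is discussed in [10].

**Theorem 5.2.** *The following statements hold for the IPBP problem, even on acyclic series-parallel graphs with lengths in $[\frac38,\frac58]$ and a length bound that every path satisfies.*

(i) *Unless $\mathrm P=\mathrm{NP}$, there is no AFPTAS with a polynomially bounded additive term.*

(ii) *Unless $\mathrm{FPT}=\mathrm W[1]$, there is no efficient APTAS, and hence no AFPTAS, with any computable additive term.*

(iii) *Under SH, there is no constant $\gamma>0$ for which an APTAS with a polynomially bounded additive term runs in time $|A|^{O((1/\epsilon)^{1-\gamma})}$.*

(iv) *An APTAS with running time $f(1/\epsilon)\,|A|^{o(1/\epsilon)}$ would solve binary CSP in time $f'(K)\,N^{o(K)}$ for some function $f'$.*

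*Proof.* Consider an APTAS with additive term $g$. We may take $g$ to have nonnegative integer values, and to be a polynomial in (i) and (iii). Given a CSP instance, run the scheme on $D_M$ with
$$\epsilon=\frac1{8K},\qquad M=4g(8K)+1.$$
If the instance is satisfiable, the scheme uses at most
$$(1+\epsilon)\,2KM+g(8K)=2KM+\frac M4+g(8K)<2KM+\frac M2$$
bins. By Lemma 5.1, its output therefore decides the CSP instance. Since $|A|\le4KMN^2$ and $M$ depends only on $K$, this proves (iv).

A 3-CNF formula with $m$ clauses gives a binary CSP with $N=3$ and $K\le3m$. It has one variable for each Boolean variable, and one for each clause, whose value selects a literal of that clause. Each literal occurrence gives a constraint saying that the literal is true if it is selected.

For polynomial $g$, the resulting instance $D_M$ has size polynomial in $m$, and $1/\epsilon=O(m)$. A scheme as in (i) would thus solve 3-SAT in polynomial time. In (iii), we may assume that $\gamma<1$. Such a scheme would solve 3-SAT in time $2^{O(m^{1-\gamma}\log m)}\le2^{O(m^{1-\gamma/2})}$, contrary to SH.

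Finally, deciding whether a graph on $N$ vertices has a clique of size $\kappa$ is a binary CSP with $K=\binom\kappa2$ adjacency constraints. An efficient APTAS would decide this in time $f'(\kappa)N^{O(1)}$ with $f'$ computable. The clique problem is $\mathrm W[1]$-complete [1], which proves (ii). □

Classical bin packing can be solved with $\mathrm{OPT}+O(\log^2\mathrm{OPT})$ bins in polynomial time [7]. The choice of a path rules out even much weaker additive bounds.

**Corollary 5.3.** *Unless $\mathrm P=\mathrm{NP}$, there is no constant $\gamma>0$ for which a polynomial time algorithm solves the IPBP problem with $\mathrm{OPT}+O(\mathrm{OPT}^{1-\gamma})$ bins.*

*Proof.* For $x\ge1$ and $C>0$, we have $Cx^{1-\gamma}\le\epsilon x+C(C/\epsilon)^{1/\gamma}$. Indeed, the first term suffices if $x^\gamma\ge C/\epsilon$, and the second suffices otherwise. Such an algorithm would therefore contradict Theorem 5.2(i). □

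## 6. CONCLUSION

We have shown that the IPBP problem can be solved with $\lceil(1+\epsilon)\mathrm{OPT}\rceil$ bins in time $2^{O(\epsilon^{-1}\log^6(1/\epsilon))}|A|^{O(1/\epsilon)}$. Unlike classical bin packing, the problem has no AFPTAS with a polynomial additive term unless $\mathrm P=\mathrm{NP}$, and no efficient APTAS unless $\mathrm{FPT}=\mathrm W[1]$.

Two questions remain. First, the constant in our exponent is large, so the gain in running time over [9] is asymptotic as $\epsilon\to0$. A version of Theorem 3.2 with a small constant would be useful. Second, we have not excluded a running time of $f(1/\epsilon)|A|^{o(1/\epsilon)}$ with unrestricted $f$. By Theorem 5.2(iv), it would require an $f'(K)N^{o(K)}$ algorithm for binary CSP with $K$ constraints, and we know of none.
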